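# Self-Annealing or Collapse: A Sharp Criterion for Client Drift under Partial Model Personalization

Claude

*Autonomous unpublished manuscript*

## Abstract

In partially personalized federated learning, clients alternate between fitting a private head and taking several gradient steps on a shared representation (FedAlt, FedRep). Standard analyses bound the resulting client drift by a multiple of the step size, under a global smoothness assumption that ReLU networks violate. We determine what happens instead near a nondegenerate minimizer of a network with one shared layer of $k$ units and exactly fitted heads. Stability is decided by the sign of one number $\mu$, computed from an explicit $k\times k$ matrix.

If $\mu>0$, the drift anneals itself. With a *constant* step size it decays as $t^{-1/2}$, and the loss converges to the exact local minimum. If $\mu<0$, shared units collapse from an open cone of initial weight scales. The drift or the excess loss then reaches a fixed level, *however small the step sizes are*, before $\sum_t\eta_t^2$ exceeds a finite constant. The collapse theorem extends to networks of any depth.

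The number $\mu$ decreases strictly with the number of clients per round, so more participation can turn convergence into collapse. The ADMM method FedAPM converges locally for either sign.

**Keywords:** federated learning, partial model personalization, client drift, rescaling symmetry, completely-S matrices.

## 1 Introduction

Partial model personalization divides a model into a shared part, which the server averages, and a personal part, which stays with each client. A leading training method is FedAlt [2], which includes FedRep [3] and federated reconstruction [4] as variants. A selected client first updates its personal part and then takes $K$ gradient steps on the shared part. With heterogeneous data, these steps pull the local copies apart. This is *client drift* [5].

For smooth losses, drift is controlled by the step size, and the guarantees improve as more clients participate [2]. Zhu et al. [1] nevertheless observed that personalization sometimes makes drift worse, and they designed FedAPM to correct it. They gave an intuitive explanation and experiments. Their work leaves open when personalization is harmful, how large the harm can be, and whether smaller steps would suffice.

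We answer these questions near a minimizer at which the clients' gradients disagree. A refitted head absorbs any rescaling of a shared ReLU unit, so nothing opposes the component of the drift that changes the unit's norm. That norm in turn sets the unit's effective step size. We show that the vector $z$ of squared norms follows

$$
\frac{dz}{d\tau}=A_n z^{-1},\qquad \tau=\sum_t\eta_t^2, \tag{1}
$$

where the inverse is taken entrywise and $n$ is the number of clients per round. Let $\mu_n$ be the least eigenvalue, over all principal submatrices of $A_n$, that has a positive eigenvector. Our main result is the following criterion.

- **If $\mu_n>0$, FedAlt needs no correction** (Theorem 2). The drift vanishes and the loss converges to the exact local minimum, even with a constant step size.
- **If $\mu_n<0$, small steps cannot replace a correction** (Theorem 3). From an open cone of initial scales, FedAlt fails within a finite budget of $\sum_t\eta_t^2$. Constant steps and steps proportional to $t^{-1/2}$ both exhaust this budget.

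We also show that $\mu_n$ decreases strictly in $n$. In an example with two clients and four data points, selecting one client per round converges, while selecting both leads to collapse. In ReLU regression with full participation, at most one of the $2^k$ sign patterns of the heads has a positive index. Finally, FedAPM converges locally in both regimes, which gives a rigorous form of the advantage claimed in [1].

## 2 Related Work

We review work on personalization and drift, and then the sources of our tools.

**Personalized FL and client drift.** Pillutla et al. [2] analyze FedAlt under global smoothness and bounded gradient diversity. Zhu et al. [1] analyze FedAPM under global smoothness and coercivity. Rescaling symmetry violates these hypotheses. Collins et al. [3] analyze exact head fitting with one shared step, in a realizable linear model. The bias of local updates and its dependence on the step size are studied in [5, 6]. The second-order expansion of a round is standard, and Lim et al. [7] use it to argue that FedAvg favors sharp minima. Experiments report progressive sharpening in federated training [8] and training failures with large cohorts [9]. We do not claim that our mechanism accounts for those experiments.

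**Rescaling symmetry.** Gradient flow conserves differences of squared layer norms [10], while gradient noise moves the parameters along symmetry orbits [11]. The closest earlier result is that of Arora, Li and Lyu [12]. They show that SGD increases the norms of scale-invariant weights and so lowers its own effective step size. This effect is the nonnegative diagonal term in (4) below. Client drift adds a term that couples the units, has no fixed sign, and persists without noise.

**Completely-S matrices.** The condition $\mu>0$ is equivalent to the completely-S property from linear complementarity [13], which also characterizes the existence of reflected Brownian motion in an orthant [14]. Lemma 2 is essentially classical, and we include a proof. A two-dimensional stochastic analogue of (1) appears in [15]. To our knowledge, the connection with federated learning is new.

## 3 Preliminaries

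This section fixes the notation and the algorithm.

### 3.1 Notations

There are $m\ge2$ clients, and $\mathbb E_i$ denotes the average over them. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm on $\mathbb R^k$. Vector inequalities are entrywise. Positive constants $a,C$ may change from line to line, but never depend on $t$ or on the step sizes. The notation $x\asymp x'$ means $ax'\le x\le Cx'$.

| Notation | Description |
|---|---|
| $u=(u_1,\dots,u_k)$ | Shared model; $u_j$ holds the incoming weights of unit $j$ |
| $v_i$ | Personal head of client $i$ |
| $c_j=\lVert u_j\rVert^2,\ p_j=1/c_j$ | Scale of unit $j$ and its inverse |
| $\hat u_j=u_j/\lVert u_j\rVert$ | Normalized weights |
| $\tau_t=\sum_{t'<t}\eta_{t'}^2$ | Sum of squared step sizes |
| $s_t=\eta_t\max_jp_j^t$ | Largest effective step size |

### 3.2 Partial Model Personalization

Client $i$ has a continuous loss $f_i(v,u)\ge0$, and the objective is $f(V,u)=\mathbb E_if_i(v_i,u)$. The head $v_i$ contains the outgoing weights $v_{ij}$ of each unit $j$, and possibly an output bias. As in a ReLU network, we assume that each $f_i$ is unchanged under

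$$
(v_{ij},u_j)\mapsto(v_{ij}/\lambda,\ \lambda u_j),\qquad \lambda>0,\ j\in[k].
$$

Fix $K\ge2$, a cohort size $n\in[m]$, and deterministic nonincreasing step sizes $\eta_t>0$.

**Algorithm 1 (FedAlt with exact heads).** In round $t$:

1. The server draws a uniform $n$-subset $S_t$ of the clients, independently of the past.
2. Each $i\in S_t$ computes $v_i(u^t)=\operatorname{argmin}_vf_i(v,u^t)$.
3. Starting at $u^t$, each such client takes $K$ gradient steps of size $\eta_t$ on $f_i(v_i(u^t),\cdot)$.
4. The server sets $u^{t+1}$ to the average of the results.

Heads trained by gradient steps are treated in Proposition 1.

## 4 The Drift Index

We first define stability and then the number that decides it.

### 4.1 Problem Formulation

Let $F(u)=\mathbb E_if_i(v_i(u),u)$, and note that $F(u)=F(\hat u)$. Fix a local minimizer $u^*$ with $\|u_j^*\|=1$, and put

$$
F^*=F(u^*),\qquad r_t=\|\hat u^t-u^*\|,\qquad \Phi_t=F(u^t)-F^*.
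$$

Let $w_{i,q}^t$ be the local model that client $i$ would hold after $q$ steps of round $t$, with block $j$ divided by $\|u_j^t\|$. The *client drift* is the relative distance between the local and shared models:

$$
d_t=\max_{q\le K}\big(\mathbb E_i\|w_{i,q}^t-\hat u^t\|^2\big)^{1/2}.
$$

**Definition 1 (Stability).** Let $T_\delta$ be the first round with $\max\{d_t,\Phi_t\}\ge\delta$. FedAlt is *stable* at $u^*$ if, for every $c^0>0$ and $\delta>0$, we have $\mathbb P(T_\delta<\infty)\to0$ as $(r_0,\eta_0)\to0$, uniformly over schedules.

### 4.2 Drift Matrix

Let $g_i(u)$ and $H_i(u)$ be the gradient and Hessian of $f_i$ in its second argument, evaluated at $(v_i(u),u)$. Their blocks are $g_{ij}$ and $H_{i,jl}$. Since $g_i$ is also the gradient of the scale-invariant function $f_i(v_i(u),u)$,

$$
\langle u_j,g_{ij}(u)\rangle=0\quad\text{for every client } i \text{ and unit } j. \tag{2}
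$$

At $u^*$, define

$$
A_{jl}=\mathbb E_i\langle u_j^*,H_{i,jl}\,g_{il}\rangle,\qquad Z_j=\mathbb E_i\|g_{ij}\|^2. \tag{3}
$$

With $\kappa=K(K-1)$, the *drift matrix* is

$$
A_n=\kappa A+K^2\frac{m-n}{n(m-1)}\operatorname{diag}(Z_1,\dots,Z_k). \tag{4}
$$

**Definition 2 (Index and certificate).** For $B\in\mathbb R^{k\times k}$, let

$$
\mu(B)=\min\{\lambda\in\mathbb R:\ B_{JJ}x=\lambda x\ \text{ for some } \emptyset\ne J\subseteq[k],\ x>0\}.
$$

Write $\mu_n=\mu(A_n)$. A *collapse certificate* for $B$ is a pair $(J,y)$ with $J\neq\emptyset$, $y\in\mathbb R^J$, $y>0$ and $B_{JJ}^\top y\le-\mathbf 1$.

The minimum is over a finite set that contains the diagonal entries of $B$. The borderline case $\mu(B)=0$ requires a principal minor to vanish.

### 4.3 Discussions

By (2), a client's first step is orthogonal to every $u_j$. Later steps have a radial component, because the head was fitted before the shared model moved. The matrix $A$ records the average of this component. The next head fit absorbs the resulting change of norm, so the change accumulates from round to round.

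A shrinking unit takes larger relative steps and may then shrink faster. It also pushes on the other units, which is why principal submatrices matter. Optimization itself does not choose the scales: by (2), gradient flow on $F$ conserves every $c_j$.

## 5 Convergence Analysis

We state the assumptions, two key lemmas, and the main theorems. The proofs are in the Appendix.

### 5.1 Main Assumptions

**Assumption 1 (Regular heads).** For $u$ near $u^*$, each minimizer $v_i(u)$ is unique and continuous in $u$. Near $(v_i(u^*),u^*)$, the loss $f_i$ is $C^3$ and $\nabla^2_{vv}f_i\succ0$.

**Assumption 2 (Nondegeneracy).** The Hessian $\nabla^2F(u^*)$ is positive definite on $\{h:\langle h_j,u_j^*\rangle=0\text{ for all }j\}$.

**Assumption 3 (Heterogeneity).** $Z_j>0$ for all $j$.

These assumptions are in force unless stated otherwise. For ReLU regression, Assumption 1 holds if no input lies on a kink and each client's feature matrix has rank $k$.

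### 5.2 Key Lemmas and the Limit Equation

**Lemma 1 (One round).** There are $\varepsilon_0>0$ and matrices $A(S)$ with $\mathbb EA(S_t)=A_n$ such that the following hold whenever $r_t,s_t\le\varepsilon_0$.

a) $c^{t+1}-c^t=\eta_t^2\big[A(S_t)p^t+O\big((r_t+s_t)|p^t|\big)\big]$.

b) $\|\hat u^{t+1}-\hat u^t\|\le Cs_t$ and $as_t\le d_t\le Cs_t$. The lower bound on $d_t$ needs only $r_t\le\varepsilon_0$.

c) If $\max_jp_j^t\le\chi\min_jp_j^t$, then, with constants depending on $\chi$,
$$
\mathbb E[\Phi_{t+1}^2\mid u^t]\le(1-as_t)\Phi_t^2+Cs_t^3 .
$$
If also $n=m$, then $\Phi_{t+1}\le(1-as_t)\Phi_t+Cs_t^3$.

**Lemma 2 (Alternative).**

a) $\mu(B)>0$ if and only if every nonempty $J$ admits $y>0$ with $B_{JJ}^\top y>0$.

b) If $\mu(B)<0$, then $B$ has a collapse certificate.

c) If $D$ is diagonal, then $\mu(B+D)\ge\mu(B)+\min_jD_{jj}$.

**Theorem 1 (Limit equation).** Let $z$ be the positive solution of (1) with $z(0)=c^0$, defined on its maximal interval $[0,\tau^*)$. For each $\bar\tau<\tau^*$, as $(r_0,\eta_0)\to0$,

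$$
\sup_{t:\,\tau_t\le\bar\tau}\big(|c^t-z(\tau_t)|+r_t+d_t\big)\to0\quad\text{in probability.}
$$

This approximation does not cover infinite horizons or singularities. The next two theorems do, and they concern the discrete algorithm itself.

### 5.3 Self-Annealing and Collapse

**Theorem 2 (Self-annealing).** Suppose $\mu_n>0$. Fix any $c^0>0$, on which the constants may depend, and let $r_0,\eta_0$ be small. The following hold with probability at least $1-C(r_0^4+\eta_0)$, and surely if $n=m$.

a) For all $t$ and $j$,
$$
c_j^t\asymp\sqrt{1+\tau_t},\qquad d_t\asymp\frac{\eta_t}{\sqrt{1+\tau_t}}.
$$

b) If $\sum_t\eta_t=\infty$, then $\hat u^t\to u^*$ and $F(u^t)\to F^*$.

c) If $\eta_t\equiv\eta$ and $t\ge\eta^{-2}$, then $d_t\asymp t^{-1/2}$. If also $n=m$, then $F(u^t)-F^*\le C/t$.

**Theorem 3 (Collapse).** Suppose $\mu_n<0$, and let $(J,y)$ be a collapse certificate for $A_n$. There are $\theta,\varepsilon,\delta,C>0$, independent of the initialization and the schedule, with the following properties. Define the open cone

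$$
\mathcal K=\Big\{c>0:\ \max_{j\in J}c_j<\theta\min_{l\notin J}c_l\Big\},
$$

which is the whole positive orthant if $J=[k]$.

a) Let $c^0\in\mathcal K$, $\ell=\max_{j\in J}c_j^0$ and $r_0,s_0\le\varepsilon$. If $\sum_t\eta_t^2>C\ell^2$, then
$$
T_\delta<\infty\quad\text{and}\quad\tau_{T_\delta}\le C\ell^2
$$
with probability at least $1-C\eta_0/\ell$, and surely if $n=m$.

b) In (a), suppose also that $n=m$ and
$$
\Pi P\,\mathbb E_i[H_i(u^*)Pg_i(u^*)]\ne0\quad\text{for all } p\ge0,\ p\ne0. \tag{5}
$$
Here $P$ multiplies block $j$ by $p_j$, and $\Pi$ projects block $j$ orthogonally to $u_j^*$. Then the loss itself rises: $\max\{\Phi_t,\Phi_{t+1}\}\ge\delta$ for some $t$ with $\tau_t\le C\ell^2$.

c) Suppose $J=[k]$ and $\sum_t\eta_t^2=\infty$. From any initialization, almost surely, infinitely many rounds have $r_t>\varepsilon$ or $d_t>\delta$.

**Corollary 1 (Sharp criterion).**

a) If $\mu_n\ne0$, then FedAlt is stable at $u^*$ if and only if $\mu_n>0$.

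b) $\mu_1>\mu_2>\dots>\mu_m$. Thus any change of sign occurs at a single critical cohort size, and the larger cohorts are the unstable ones.

c) In Theorem 3, suppose $\sum_t\eta_t^2=\infty$ and $\tau^*<\infty$. Suppose that $z_j(\tau)\to0$ as $\tau\uparrow\tau^*$ for $j\in J$, while the other coordinates stay bounded away from zero. Then $\tau_{T_\delta}\to\tau^*$ in probability as $(r_0,\eta_0)\to0$. For $k=1$, this limit is $(c^0)^2/(2|\mu_n|)$.

When $\mu_n<0$, equation (1) may still have global solutions outside the cone. For the matrix with rows $(1,0)$ and $(3,-1)$, one such solution is $z(\tau)=\sqrt{1+2\tau}\,\big(1,(3+\sqrt5)/2\big)$.

### 5.4 Depth, Inexact Heads and ADMM

For a deep feed-forward ReLU network, write $u=(u_0,u_1,\dots,u_k)$, where $u_0$ collects the weights below the last shared layer. We leave $u_0$ unnormalized and define $A_n$ from the blocks $j,l\ge1$ as before.

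**Theorem 4 (Any depth).** Keep Assumptions 1 and 3. In place of Assumption 2, suppose that the only points near the local minimizer $u^*$ with loss $F^*$ are obtained from it by rescaling hidden units. Suppose also that every hidden unit has nonzero incoming weights. If $\mu_n<0$, then Theorem 3(a) holds for $c^0\in\mathcal K\cap(0,1]^k$, provided $\ell$ and $r_0$ are below a constant.

Failure does not depend on fitting the heads exactly.

**Proposition 1 (Gradient-trained heads).** In the model of Section 3, let $n=m$ and $\eta_t\equiv\eta$. Replace step 2 of Algorithm 1 by $K_v\ge1$ gradient steps of size $\gamma\eta$ on the stored head, with $\gamma>0$ fixed. Suppose $A_m$ has a collapse certificate with $J=[k]$, and start at any rescaling of the minimizer. Then there are $\delta,C>0$ such that, for all small $\eta$, some $t\le C\eta^{-2}\log(1/\eta)$ has $\max\{d_t,f(V^t,u^t)-F^*\}\ge\delta$.

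The next statement follows by localizing the standard ADMM descent argument, as used in [1]. We include it to complete the comparison.

**Proposition 2 (FedAPM).** Fix any rescaling of the minimizer. Run FedAPM with full participation, exact subproblem solutions and zero initial multipliers. Give its penalty and proximal parameters a common, sufficiently large value. From any nearby consensus initialization it converges linearly to a consensus point with loss $F^*$, whatever the sign of $\mu_m$.

With one shared layer there is also a remedy without multipliers. If the server normalizes every $u_j$ after averaging, then $p^t\equiv\mathbf 1$. For $n=m$ and constant $\eta$, Lemma 1(c) gives $\Phi_t\le(1-a\eta)^t\Phi_0+C\eta^2$.

## 6 Examples

Consider ReLU regression, in which client $i$ has inputs $x$ with labels $Y_x$:

$$
f_i(v_i,u)=\tfrac12\sum_x\Big(\sum_jv_{ij}\langle u_j,x\rangle_+-Y_x\Big)^2.
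$$

Let $\varrho_x$ be the prediction minus the label, and let $1_j(x)$ indicate that unit $j$ is active. Then

$$
g_{il}=v_{il}\sum_x\varrho_x1_l(x)\,x,\qquad H_{i,jl}=v_{ij}v_{il}\sum_x1_j(x)1_l(x)\,xx^\top. \tag{6}
$$

### 6.1 Effect of Client Selection

Take $k=1$ and $K=2$, with the following data.

| Client | Inputs | Labels |
|---|---|---|
| 1 | $(1,0),\ (1,-1)$ | $1-\beta,\ 1+\beta$ |
| 2 | $(1,0),\ (1,2)$ | $1-\beta/2,\ 1+\beta/2$ |

At $u^*=(1,0)$, both heads equal $1$. Formula (6) gives $g_1=-g_2=(0,\beta)$ and $\mathbb E_iH_ig_i=-\frac{3\beta}2(1,1)$. Eliminating the heads gives

$$
F(1,\xi)=F^*+\tfrac18(5+6\beta-2\beta^2)\xi^2+O(\xi^3).
$$

Hence Assumptions 1–3 and (5) hold for nonzero $\beta\in[-1/2,1]$, and

$$
\mu_1=4\beta^2-3\beta,\qquad \mu_2=-3\beta.
$$

Let $\beta=1$, start at $u^*$, and use a small constant step $\eta$. With one client per round, $\mu_1=1$ and the loss converges to $F^*$ with probability $1-O(\eta)$. With both clients, $\mu_2=-3$ and failure occurs after $(1+o(1))/(6\eta^2)$ rounds. The loss rises by an amount that does not depend on $\eta$.

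### 6.2 Effect of Width

**Proposition 3.** The following hold for ReLU regression.

a) For $\sigma\in\{\pm1\}^k$, replace each optimal head weight $v_{ij}$ by $\sigma_jv_{ij}$, and change the labels so that the residuals stay the same. Then $u^*$ stays stationary and $A$ becomes $\operatorname{diag}(\sigma)A$. At most one of these $2^k$ problems has $\mu_m>0$. If no $A_{jj}$ vanishes, at least $2^k-1$ have $\mu_m<0$.

b) For every $B\in\mathbb R^{k\times k}$, there is a problem with $2k$ clients that satisfies Assumptions 1–3 and whose matrix $A$ is a positive multiple of $B$.

In (a), Assumption 2 holds for every sign pattern if it holds with zero residuals and the residuals are small.

Part (b) shows that the network structure does not simplify the criterion. For symmetric $B$, we have $\mu(B)=\min\{x^\top Bx:x\ge0,\|x\|=1\}$. So $\mu(B)<0$ exactly when $B$ is not copositive, which is NP-complete to decide [16].

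## 7 Conclusions and Future Work

Near a nondegenerate heterogeneous minimizer, the stability of FedAlt is decided by the sign of an explicit index, apart from the borderline case. A positive index makes client drift vanish without any correction. A negative index produces failures at arbitrarily small step sizes, and raising participation lowers the index.

The analysis is local and uses full local gradients. The convergence half of the criterion is proved only for one shared layer with exact heads. The case $\mu_n=0$, convergence for deep networks, and the probability of collapse from standard random initializations remain open.

## References

[1] S. Zhu, F. Nie, J. Zeng, S. Wang, Y. Sun, Y. Yao, S. Chen, Q. Xu, C. Yang. FedAPM: Federated learning via ADMM with partial model personalization. KDD, 2025.

[2] K. Pillutla, K. Malik, A. Mohamed, M. Rabbat, M. Sanjabi, L. Xiao. Federated learning with partial model personalization. ICML, 2022.

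[3] L. Collins, H. Hassani, A. Mokhtari, S. Shakkottai. Exploiting shared representations for personalized federated learning. ICML, 2021.

[4] K. Singhal et al. Federated reconstruction: Partially local federated learning. NeurIPS, 2021.

[5] S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.

[6] Z. Charles, J. Konečný. On the outsized importance of learning rates in local update methods. arXiv:2007.00878.

[7] J. Lim, S. Kim, S.-M. Moon. Convergence analysis of federated learning methods using backward error analysis. AAAI, 2025.

[8] A. Khandelwal, M. Crawshaw, M. Liu. How edge of stability hinders SCAFFOLD in federated optimization. arXiv:2608.25873.

[9] Z. Charles, Z. Garrett, Z. Huo, S. Shmulyian, V. Smith. On large-cohort training for federated learning. NeurIPS, 2021.

[10] S. S. Du, W. Hu, J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.

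[11] L. Ziyin, M. Wang, H. Li, L. Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. NeurIPS, 2024.

[12] S. Arora, Z. Li, K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. ICLR, 2019.

[13] R. W. Cottle, J.-S. Pang, R. E. Stone. *The Linear Complementarity Problem*. Academic Press, 1992.

[14] L. M. Taylor, R. J. Williams. Existence and uniqueness of semimartingale reflecting Brownian motions in an orthant. *Probab. Theory Related Fields*, 1993.

[15] D. Lépingle. A two-dimensional oblique extension of Bessel processes. *Markov Process. Related Fields*, 2017.

[16] K. G. Murty, S. N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Math. Program.*, 1987.

---

# Appendix

Section A proves the lemmas, Theorems 1–3 and Corollary 1. Section B proves Theorem 4 and the propositions.

## A Convergence and Collapse

### A.1 Some Useful Properties

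By (2), $\nabla F(\hat u)$ is tangent to the product of unit spheres. Assumption 2 therefore gives

$$
\Phi_t\asymp r_t^2\asymp\|\nabla F(\hat u^t)\|^2 \tag{7}
$$

near $u^*$. We choose $\varepsilon_0$ so small that (7) still holds one round after any state with $r_t,s_t\le\varepsilon_0$.

The sampling noise in Lemma 1(a) is the martingale

$$
N_t=\sum_{t'<t}\eta_{t'}^2\big(A(S_{t'})-A_n\big)p^{t'},
$$

which vanishes when $n=m$. We use two standard results.

- **Hájek–Rényi inequality.** For a martingale with $N_0=0$ and positive nondecreasing numbers $b_t$,
$$
\mathbb P\Big(\sup_t\|N_t\|/b_t>1\Big)\le\sum_{t\ge1}\mathbb E\|N_t-N_{t-1}\|^2/b_t^2.
$$
- **Robbins–Siegmund theorem.** Suppose nonnegative adapted sequences satisfy $\mathbb E[X_{t+1}\mid\mathcal F_t]\le X_t-W_t+b_t$, with $b_t\ge0$ summable. Then almost surely $X_t$ converges and $\sum_tW_t<\infty$.

### A.2 Proof of Lemma 1

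We omit the index $t$. By the symmetry, the normalized local models satisfy

$$
w_{i,q+1}=w_{i,q}-\eta P\,\nabla_uf_i(v_i(\hat u),w_{i,q}),\qquad w_{i,0}=\hat u.
$$

Since $\|\eta P\|=s$, we have $w_{i,q}-\hat u=-q\eta Pg_i(\hat u)+O(s^2)$. Expanding the gradient and summing over $q<K$ gives

$$
w_{i,K}-\hat u=-\eta P\Big[Kg_i(\hat u)-\frac\kappa2\eta H_i(\hat u)Pg_i(\hat u)+O(s^2)\Big]. \tag{8}
$$

Let $D$ be the average of (8) over $i\in S$. The next shared model has blocks $\sqrt{c_j}\,(\hat u_j+D_j)$.

**a)** The change in $c_j$ is $2c_j\langle\hat u_j,D_j\rangle+c_j\|D_j\|^2$. By (2), the first term in the bracket of (8) contributes nothing to the inner product. Use $c_jp_j=1$ and replace $\hat u$ by $u^*$ in the remaining terms. This gives (a) with

$$
A(S)_{jl}=\frac\kappa n\sum_{i\in S}\langle u_j^*,H_{i,jl}g_{il}\rangle+K^2\,1_{\{j=l\}}\Big\|\frac1n\sum_{i\in S}g_{ij}\Big\|^2.
$$

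Since $\mathbb E_ig_i(u^*)=0$, the variance formula for sampling without replacement gives $\mathbb EA(S)=A_n$.

**b)** The upper bounds follow from $\|w_{i,q}-\hat u\|\le Cs$. The first local step and Assumption 3 give, for any $s$,

$$
d^2\ge\eta^2\sum_jp_j^2\,\mathbb E_i\|g_{ij}(\hat u)\|^2\ge as^2.
$$

**c)** The change in $\Phi$ is $X=\langle\nabla F(\hat u),D\rangle+O(\|D\|^2)$. We have $\|D\|\le Cs$, $\mathbb ED=-K\eta P\nabla F(\hat u)+O(s^2)$ and $\eta P\succeq(s/\chi)I$. By (7),

$$
\mathbb EX\le-as\Phi+Cs^2,\qquad X^2\le C(s^2\Phi+s^4).
$$

Thus $\mathbb E(\Phi+X)^2\le(1-2as)\Phi^2+Cs^2\Phi+Cs^4$, and Young's inequality proves the first claim.

If $n=m$, then $D$ is deterministic and $\|D\|\le Cs(r+s)$. Hence $X\le-as\Phi+Cs^2\sqrt\Phi+Cs^4$, and Young's inequality proves the second claim. ∎

We record a consequence. Let $T$ be a stopping time before which the hypotheses of (c) hold and $s_t\le\bar s_t$, with $\bar s_t$ deterministic. Then $\Phi_{t\wedge T}^2+C\sum_{t'\ge t}\bar s_{t'}^3$ is a nonnegative supermartingale, so

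$$
\mathbb P\Big(\sup_{t\le T}\Phi_t\ge b\Big)\le Cb^{-2}\Big(r_0^4+\sum_t\bar s_t^3\Big). \tag{9}
$$

### A.3 Proof of Lemma 2

Call $J$ *bad at $\lambda$* if $(B_{JJ}-\lambda I)x\le0$ has a nonzero solution $x\ge0$. By Ville's theorem of the alternative, $J$ is not bad exactly when some $y>0$ satisfies $(B_{JJ}-\lambda I)^\top y>0$.

For each $J$, compactness of the simplex shows that the bad values of $\lambda$ form a closed half-line $[\lambda_J,\infty)$. Put $\lambda^*=\min_J\lambda_J$. Clearly $\lambda^*\le\mu(B)$.

Choose an inclusion-minimal $J$ with $\lambda_J=\lambda^*$. For $\lambda$ slightly larger than $\lambda^*$, the matrix $M=B_{JJ}-\lambda I$ is invertible, $J$ is bad, and no proper subset of $J$ is bad.

The set $\{x\ne0:Mx\le0\}$ is convex and meets the nonnegative orthant. It misses the boundary of that orthant, because the support of a boundary point would be a smaller bad set. It therefore lies in the open orthant. In particular, every entry of $-M^{-1}$ is positive.

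By Perron's theorem, $-M^{-1}x=\omega x$ for some $x>0$ and $\omega>0$. Then $B_{JJ}x=(\lambda-1/\omega)x$, so $\mu(B)<\lambda$. Letting $\lambda\downarrow\lambda^*$ gives $\mu(B)=\lambda^*$, which proves (a).

If $\lambda^*<0$, take $\lambda<0$ above and set $y=-M^{-\top}\mathbf 1>0$. Then $B_{JJ}^\top y=\lambda y-\mathbf 1\le-\mathbf 1$, which proves (b).

Finally, a set that is bad for $B+D$ at $\lambda$ is bad for $B$ at $\lambda-\min_jD_{jj}$. This proves (c). ∎

### A.4 Proof of Theorem 1

Consider only rounds with $\tau_t\le\bar\tau$. Stop when $r_t>\varepsilon_0$, or when $c^t$ leaves a fixed compact neighborhood of $z([0,\bar\tau])$ in the open orthant.

Before stopping, $s_t\le C\eta_t$, and these bounds have sum of cubes $O(\eta_0)$. By (7) and (9), $\sup_tr_t\to0$ in probability up to and including the stopping time. The stopped martingale $N$ has variance $O(\eta_0^2)$, so $\sup_t|N_t|\to0$ in probability as well.

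By Lemma 1(a), $c^t$ is then an Euler scheme for (1) with steps $\eta_t^2$, whose accumulated error tends to zero. The vector field is Lipschitz on the neighborhood, so Gronwall's inequality gives $\sup_t|c^t-z(\tau_t)|\to0$. Hence the probability of stopping tends to zero. Lemma 1(b) bounds $d_t$. ∎

### A.5 Proof of Theorem 2

The main step is a growth estimate that tolerates small relative errors for all time.

**Lemma 3.** Let $\mu(B)>0$. There are $\theta,a,C>0$ with the following property. Suppose $z^0>0$ and, for $t<T$,

$$
z^{t+1}=z^t+h_t\big(B(z^t)^{-1}+\xi_t\big),\qquad|\xi_t|\le\frac\theta{\min z^t},\qquad0<h_t\le\theta(\min z^t)^2.
$$

Put $\Sigma_t=\sum_{t'<t}h_{t'}$. Then, for all $t\le T$ and all $j$,

$$
a\sqrt{(\min z^0)^2+\Sigma_t}\le z_j^t\le|z^0|+C\sqrt{\Sigma_t}.
$$

*Proof.* By Lemma 2(a), there are $b>0$ and probability vectors $y^J$ supported on $J$ such that $y_j^J\ge b$ and $(B^\top y^J)_j\ge b$ for all $j\in J$. For a large constant $M>4/b$, define

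$$
\Psi(z)=\min_{J\ne\emptyset}M^{-\#J}\langle y^J,z\rangle.
$$

Then $M^{-k}\min z\le\Psi(z)\le\min z$ for $z>0$.

For small $\theta$, one step changes each coordinate by a factor in $[1/2,2]$. Let $J$ attain the minimum at $z=z^{t+1}$. For $l\notin J$, comparison with $J\cup\{l\}$ gives

$$
\max_{j\in J\cup\{l\}}z_j\ \ge\ \langle y^{J\cup\{l\}},z\rangle\ \ge\ M\langle y^J,z\rangle\ \ge\ Mb\max_{j\in J}z_j.
$$

The maximum on the left must be $z_l$. One step earlier, we therefore have $z_l^t\ge(Mb/4)\max_{j\in J}z_j^t$. In particular, the smallest coordinate of $z^t$ has its index in $J$. For large $M$ and small $\theta$,

$$
\langle y^J,B(z^t)^{-1}+\xi_t\rangle\ge\frac{b-4k\max_{j,l}|B_{jl}|/(Mb)-\theta}{\min z^t}\ge\frac b{2\min z^t}.
$$

It follows that

$$
\Psi(z^{t+1})-\Psi(z^t)\ge M^{-\#J}\langle y^J,z^{t+1}-z^t\rangle\ge\frac{ah_t}{\Psi(z^t)}.
$$

So $\Psi^2$ increases by at least $2ah_t$, which proves the lower bound. That bound gives

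$$
|z^{t+1}-z^t|\le\frac{Ch_t}{\min z^{t+1}}\le\frac{Ch_t}{\sqrt{\Sigma_{t+1}}}.
$$

Summing proves the upper bound. ∎

We apply Lemma 3 with $B=A_n$, $h_t=\eta_t^2$ and $z^t=c^t-N_t$. For fixed $c^0$, its conclusion takes the form

$$
a_1\sqrt{1+\tau_t}\le z_j^t\le C_1\sqrt{1+\tau_t}. \tag{10}
$$

**a)** Fix a small $\theta'>0$. Let $T$ be the first round with $r_t>\theta'$ or $|N_t|>\theta'a_1\sqrt{1+\tau_t}$.

Suppose (10) holds at some $t<T$. Then $c_j^t=(1+O(\theta'))z_j^t$ and

$$
s_t\le\bar s_t:=C\eta_t/\sqrt{1+\tau_t}.
$$

For small $\theta'$ and $\eta_0$, Lemma 1(a) shows that step $t$ satisfies the hypotheses of Lemma 3. By induction, (10) holds for all $t\le T$. The ratios of the scales are thus bounded before $T$, and Lemma 1(c) applies.

Comparison with integrals gives

$$
\sum_t\bar s_t^3\le C\eta_0\sum_t\frac{\eta_t^2}{(1+\tau_t)^{3/2}}\le C\eta_0,\qquad\sum_t\frac{\eta_t^4}{(1+\tau_t)^2}\le C\eta_0^2.
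$$

The first bound and (9) control stopping through $r_t$. Before $T$, the increments of $N$ are at most $C\eta_t^2/\sqrt{1+\tau_t}$. So the second bound and the Hájek–Rényi inequality control stopping through $N_t$. Together,

$$
\mathbb P(T<\infty)\le C(r_0^4+\eta_0).
$$

When $n=m$ the process is deterministic, so a bound below one means $T=\infty$. On $\{T=\infty\}$, part (a) follows from (10) and Lemma 1(b).

**b)** Apply the Robbins–Siegmund theorem to the stopped process. Almost surely on $\{T=\infty\}$, the sequence $\Phi_t^2$ converges and $\sum_ts_t\Phi_t^2<\infty$. Also $s_t\ge a\eta_t(1+\sum_{t'<t}\eta_{t'})^{-1/2}$, so $\sum_ts_t=\infty$. Hence $\Phi_t\to0$, and $r_t\to0$ by (7).

**c)** Put $b_t=(\eta^{-2}+t)^{-1/2}$, so that $d_t\asymp s_t\asymp b_t$. If $n=m$, then $\Phi_{t+1}\le(1-ab_t)\Phi_t+Cb_t^3$. Set $C'=2C/a$. Since $b_t^2-b_{t+1}^2\le b_t^4$, for small $\eta$ we obtain

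$$
\Phi_{t+1}-C'b_{t+1}^2\le(1-ab_t)(\Phi_t-C'b_t^2).
$$

Hence $\Phi_t\le C'b_t^2+\Phi_0e^{-atb_t}$. For $t\ge\eta^{-2}$ we have $tb_t\ge\sqrt{t/2}$, so this bound is $O(1/t)$. ∎

### A.6 Proof of Theorem 3

Extend $y$ by zeros outside $J$, and put

$$
\Lambda_t=\sum_{t'<t}\eta_{t'}^2|p^{t'}|,\qquad R=4\|y\|_1+1.
$$

**a)** Let $T\ge1$ be the first round with $\max\{r_t,s_t\}>\varepsilon$. Let $T'$ be the smaller of $T$ and the first round with $\Lambda_t\ge R\ell$. Lemma 1(a) gives $|c^t-c^0|\le C_0\Lambda_t$ for $t\le T$. So, for $t<T'$,

$$
c_j^t\le(1+C_0R)\ell\quad(j\in J),\qquad c_l^t\ge(\theta^{-1}-C_0R)\ell\quad(l\notin J). \tag{11}
$$

For small $\theta$, the largest entry of $p^t$ therefore has its index in $J$, and the entries outside $J$ are at most $C\theta|p^t|$. The certificate gives $\langle y,A_np^t\rangle\le-\frac34|p^t|$. For small $\varepsilon$, Lemma 1(a) then yields

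$$
\langle y,c^{t+1}-c^t\rangle\le\langle y,N_{t+1}-N_t\rangle-\tfrac12(\Lambda_{t+1}-\Lambda_t). \tag{12}
$$

Summing, for $t\le T'$,

$$
0<\langle y,c^t\rangle\le\|y\|_1(\ell+|N_t|)-\tfrac12\Lambda_t. \tag{13}
$$

Before $T'$, we have

$$
\|N_{t+1}-N_t\|^2\le C\eta_ts_t(\Lambda_{t+1}-\Lambda_t)\le C\eta_0(\Lambda_{t+1}-\Lambda_t).
$$

Also $\Lambda_{T'}\le R\ell+\eta_0\le C\ell$, because $s_0\le\varepsilon$ implies $\eta_0\le\varepsilon\ell$. By the Hájek–Rényi inequality with constant $b_t$, we get $\sup_{t\le T'}|N_t|\le\ell$ with probability at least $1-C\eta_0/\ell$. This holds surely if $n=m$.

On this event, (13) gives $\Lambda_t<R\ell$ for all $t\le T'$, so $T'=T$. By (11), for $t\le T$,

$$
\tau_t\le(1+C_0R)\ell\,\Lambda_t\le C\ell^2.
$$

The assumption on $\sum_t\eta_t^2$ now forces $T<\infty$.

One round changes each scale by a factor $1+O(\varepsilon)$, and the step sizes do not increase. Hence $s_T\le2\varepsilon$ and $r_T\le C\varepsilon$. If $r_T>\varepsilon$, then $\Phi_T\ge a\varepsilon^2$ by (7). Otherwise $s_T>\varepsilon$, and $d_T\ge a\varepsilon$ by Lemma 1(b).

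**b)** Only the case $r_T\le\varepsilon<s_T\le2\varepsilon$ remains. By homogeneity and compactness, the vector in (5) has norm at least $a|p|^2$. At round $T$, formula (8) gives

$$
D=\frac\kappa2\eta_T^2P\,\mathbb E_i[H_i(u^*)Pg_i(u^*)]+O(s_Tr_T+s_T^3).
$$

Normalization gives $\hat u^{T+1}-\hat u^T=\Pi D+O(r_T\|D\|+\|D\|^2)$. Therefore

$$
r_T+r_{T+1}\ge as_T^2-C(r_T+s_T^3).
$$

For small $\varepsilon$, this implies $\max\{r_T,r_{T+1}\}\ge a\varepsilon^2$. By (7), $\max\{\Phi_T,\Phi_{T+1}\}\ge a\varepsilon^4$.

**c)** By Lemma 1(b), for small $\delta$ the bounds $r_t\le\varepsilon$ and $d_t\le\delta$ imply $s_t\le\varepsilon$. Fix $t_0$, and stop at the first round $t\geq t_0$ that violates either bound.

When $J=[k]$, inequality (12) does not need (11). So the stopped process $\langle y,c^t\rangle+\frac12(\Lambda_t-\Lambda_{t_0})$ is a nonnegative supermartingale, and is almost surely bounded. If it never stops, then $c^t$ is bounded and $|p^t|$ is bounded below. This makes $\Lambda_t$ diverge, a contradiction. Since $t_0$ was arbitrary, (c) follows. ∎

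### A.7 Proof of Corollary 1

**a)** If $\mu_n>0$, Theorem 2(a) gives $\sup_td_t\le C\eta_0$ with high probability. Inequality (9), applied as in its proof, gives $\sup_t\Phi_t\to0$ in probability. If $\mu_n<0$, Theorem 3(a) with constant steps contradicts stability.

**b)** The factor $(m-n)/(n(m-1))$ decreases strictly in $n$. Apply Lemma 2(c) and Assumption 3.

**c)** For each $\bar\tau<\tau^*$, Theorem 1 gives $\tau_{T_\delta}>\bar\tau$ with probability tending to one. For $\bar\tau$ close to $\tau^*$, the point $z(\bar\tau)$ lies in $\mathcal K$, and $\max_{j\in J}z_j(\bar\tau)$ is arbitrarily small. Applying Theorem 3(a) from the last round with $\tau_t\le\bar\tau$ gives the matching upper bound. For $k=1$, the solution of (1) satisfies $z(\tau)^2=(c^0)^2+2\mu_n\tau$. ∎

## B Extensions and Examples

### B.1 Proof of Theorem 4

Let $P$ act as the identity on $u_0$. As long as $|p^t|\ge1$, the proof of Lemma 1(a,b) is unchanged except for an additional error $O(\eta_t^2)$ in (a). By (11), $|p^t|\ge a/\ell$ before $T'$. For small $\ell$, the additional error is therefore absorbed into (12).

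The proof of Theorem 3(a) thus gives, with the same probability, a round $T$ with $\Lambda_T\le R\ell$ and $\tau_T\le C\ell^2$. At this round, either $d_T\ge a\varepsilon$ or $\varepsilon<r_T\le C\varepsilon$. We must show that the second case raises the loss.

For each hidden unit $q$ below the last shared layer, let $Q_q$ be the squared norm of its incoming weights minus that of its outgoing weights. By rescaling symmetry, $\nabla Q_q$ is orthogonal to each local gradient, as in [10]. In the original coordinates, the squared norms of these gradients are $O(|p^t|)$. Each local step, and the averaging, therefore changes the quadratic $Q_q$ by $O(\eta_t^2|p^t|)$.

The vector $Q=(Q_q)_q$ is a polynomial in $(\hat u,c)$. Since $|c^T-c^0|\le C\ell$, we obtain

$$
\|Q(\hat u^T,c^0)-Q(u^*,c^0)\|\le C(\ell+r_0). \tag{14}
$$

Let $u^*(\alpha)$ be obtained by multiplying the incoming weights of each such unit $q$ by $e^{\alpha_q}$ and its outgoing weights by $e^{-\alpha_q}$. A nearby normalized point $\hat u$ with $F(\hat u)=F^*$ is the normalization of some $u^*(\alpha)$. At that point,

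$$
Q(\hat u,c)=\tfrac12\nabla_\alpha\Big[\|u_0^*(\alpha)\|^2+\sum_{j=1}^kc_j\log\|u_j^*(\alpha)\|^2\Big].
$$

The logarithmic terms are convex. The first term is a sum of exponentials, and its Hessian vanishes only in directions that are constant across every nonzero edge and zero at the inputs. Every unit has a nonzero incoming weight, so induction over the layers shows that such a direction is zero. The bracket is thus strictly convex, and $Q(\hat u,c)=Q(u^*,c)$ forces $\alpha=0$.

Consequently, the continuous function

$$
F(\hat u)-F^*+\|Q(\hat u,c)-Q(u^*,c)\|
$$

has a positive minimum $2\delta'$ over normalized $\hat u$ with $\varepsilon\le\|\hat u-u^*\|\le C\varepsilon$ and $c\in[0,1]^k$. For small $\ell$ and $r_0$, inequality (14) gives $\Phi_T\ge\delta'$. ∎

### B.2 Proof of Proposition 1

Normalize the heads by $\hat v_{ij}=\sqrt{c_j}\,v_{ij}$, and let $r_t$ now measure the distance of $(\hat V^t,\hat u^t)$ from the normalized minimizer. Assumptions 1 and 2 give $f-F^*\asymp r_t^2$ locally. Define

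$$
Q_j=c_j-\frac K{\gamma K_v}\mathbb E_i\|v_{ij}\|^2.
$$

Consider the rounds before $\max\{r_t,s_t\}$ exceeds $\varepsilon$. We prove by induction that

$$
1+|c^t|+\Lambda_t\le C_2|p^t|, \tag{15}
$$

where $C_2$ is fixed first and $\varepsilon$ is then chosen so that $C_2\varepsilon$ is small.

The symmetry gives $\langle v_{ij},\nabla_{v_{ij}}f_i\rangle=\langle u_j,\nabla_{u_j}f_i\rangle$. Let $G_j$ be the client average of this scale-invariant quantity at the end of the head phase. Under (15), the normalized heads move by $O(C_2s_tr_t)$ in that phase. So $\mathbb E_i\|v_{ij}\|^2$ changes by

$$
-2\gamma K_v\eta\,G_j+O(C_2\eta s_tr_t).
$$

By the expansion (8), now without (2), the scale $c_j$ changes by

$$
-2K\eta\,G_j+\eta^2(A_mp^t)_j+O\big(\eta s_t(r_t+s_t)\big).
$$

The terms in $G_j$ cancel in $Q_j$. Hence $Q^{t+1}-Q^t=\eta^2[A_mp^t+O(C_2\varepsilon|p^t|)]$, and summation gives

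$$
|Q^{t+1}-Q^0|\le C\Lambda_{t+1},\qquad\langle y,Q^{t+1}-Q^0\rangle\le-\tfrac12\Lambda_{t+1}.
$$

Since $c_j-Cp_j\le Q_j\le c_j$, these imply $|c|\le C(1+\Lambda)$ and $\Lambda\le C(1+|p|)$ at round $t+1$. Together with $|p|\ge1/|c|$, they bound $|p|$ below and give (15) with a constant independent of $C_2$. This closes the induction.

By (15), $1+\Lambda_{t+1}\ge(1+\eta^2/C_2)(1+\Lambda_t)$, while $1+\Lambda_t\le C_2\varepsilon/\eta$. So $\max\{r_t,s_t\}$ exceeds $\varepsilon$ within $C\eta^{-2}\log(1/\eta)$ rounds. We conclude as in Theorem 3(a). ∎

### B.3 Proof of Proposition 2

After absorbing the weights $1/m$, the iteration is

$$
\begin{aligned}
v_i^{t+1}&\in\operatorname{argmin}_v\ f_i(v,w_i^t)+\tfrac\rho2\|v-v_i^t\|^2,\\
w_i^{t+1}&\in\operatorname{argmin}_w\ f_i(v_i^{t+1},w)+\langle\pi_i^t,w\rangle+\tfrac\rho2\|w-u^t\|^2,\\
\pi_i^{t+1}&=\pi_i^t+\rho(w_i^{t+1}-u^t),\qquad u^{t+1}=\mathbb E_i\big(w_i^{t+1}+\pi_i^{t+1}/\rho\big).
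\end{aligned}
$$

By Assumptions 1 and 2, there is a ball around the chosen minimizer on which the gradients are $L$-Lipschitz and $0\le f-F^*\le C\|\nabla f\|^2$. Suppose the iterates up to round $t$ lie in the ball of half this radius.

Since $f_i\ge0$ and the multipliers are bounded, the subproblem minimizers lie within $O(\rho^{-1/2})$ of $v_i^t$ and $u^t$. For large $\rho$, the next iterate is thus in the full ball. Optimality gives $\pi_i^{t+1}=-\nabla_uf_i(v_i^{t+1},w_i^{t+1})$, which keeps the multipliers bounded.

For $t\ge1$, define

$$
\begin{aligned}
G_t&=\mathbb E_i\big[f_i(v_i^t,w_i^t)+\langle\pi_i^t,w_i^t-u^t\rangle+\tfrac\rho2\|w_i^t-u^t\|^2\big]-F^*,\\
\Delta_t^2&=\mathbb E_i\|v_i^{t+1}-v_i^t\|^2+\mathbb E_i\|w_i^{t+1}-w_i^t\|^2+\|u^{t+1}-u^t\|^2.
\end{aligned}
$$

The three primal updates lower $G$ by at least $\frac{\rho-L}2\Delta_t^2$. The dual update raises it by at most $\frac{L^2}\rho\Delta_t^2$. For $\rho\ge8L$, this gives $G_t-G_{t+1}\ge\frac\rho4\Delta_t^2$. Smoothness gives

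$$
0\le G_t\le f(V^t,u^t)-F^*+\rho\,\mathbb E_i\|w_i^t-u^t\|^2,
$$

and likewise $G_{t+1}\ge0$.

The dual update gives $\mathbb E_i\|w_i^t-u^t\|^2\le4\Delta_t^2$. The optimality condition for $v_i^{t+1}$ and the identity $\mathbb E_i\pi_i^t=\rho\,\mathbb E_i(u^t-w_i^t)$ then give $\|\nabla f(V^t,u^t)\|\le C\rho\Delta_t$. Hence $G_t\le C\rho^2\Delta_t^2$, and

$$
G_{t+1}\le(1-a/\rho)G_t,\qquad\Delta_t\le C\big(\sqrt{G_t}-\sqrt{G_{t+1}}\big),
$$

with constants independent of $\rho$.

The first round moves the primal variables by $O(1/\rho)$. So $G_1\le C(b^2+1/\rho)$, where $b$ is the initial distance to the minimizer. The total path length is therefore $O(b+\rho^{-1/2})$, and the iterates never leave the smaller ball. They converge linearly, with $w_i^t-u^t\to0$ and $f(V^t,u^t)\to F^*$. ∎

### B.4 Proof of Proposition 3

**a)** The residuals remain orthogonal to the features, so the new heads are optimal. By (6), $g_{il}$ is multiplied by $\sigma_l$ and $H_{i,jl}$ by $\sigma_j\sigma_l$. So stationarity is preserved, and $A_{jl}$ is multiplied by $\sigma_j$. Both counts follow from $\mu(B)\le\min_jB_{jj}$.

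With zero residuals, the Hessians of $F$ for different sign patterns are conjugate by block sign changes. Continuity in the labels gives the remark on Assumption 2.

**b)** Let $e_0,\dots,e_k$ be the standard basis of $\mathbb R^{k+1}$. Take $u_j^*=e_j$ and let every head weight equal $1$. The input $x_j=e_j-\sum_{l\in[k]\setminus\{j\}}e_l$ activates only unit $j$. Write column $l$ of $B$ as $b_l^+-b_l^-$, where $b_l^\pm$ are combinations of $e_1,\dots,e_k$ with strictly positive coefficients.

For each $l\in[k]$ and $\sigma=\pm1$, create one client with three groups of inputs. The labels are determined by the listed residuals.

| Inputs | Residuals |
|---|---|
| $x_j\pm e_q/2$, for $j\in[k]$ and $0\le q\le k$ | $0$ |
| $x_l\pm\sigma e_0$ | $\pm\beta/2$ |
| $b_l^\pm\pm\sigma e_0$ | $0$ |

No input lies on a kink. The features have rank $k$, and the residuals are orthogonal to them. Hence Assumption 1 holds and the stated heads are optimal.

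By (6), this client has $g_{il}=\beta\sigma e_0$, and its other gradient blocks vanish. So $u^*$ is stationary, and Assumption 3 holds for $\beta>0$. In $\langle u_j^*,H_{i,jl}g_{il}\rangle$, the contributions of the first two groups cancel in pairs, and the third group contributes $\beta B_{jl}$. Thus $A=\beta B/k$.

When $\beta=0$, we have $F^*=0$, and the first group gives $f_i(v_i,u)\ge a\sum_j\|v_{ij}u_j-e_j\|^2$ for $u$ near $u^*$. Minimizing over the heads gives $F(u)\ge a\|\hat u-u^*\|^2$. By continuity of the Hessian, Assumption 2 holds for all small $\beta>0$. ∎
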